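\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Identifying Noisy Latent Variables and Their Causal Influences\\
in Asynchronous Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic dynamical systems with 1-step dependencies in which at most one
variable changes at a time, as in randomized consensus, Glauber dynamics and continuous
time Bayesian networks. The variables are real or finite valued. All of them, including
the latent ones, are noisy: their transition densities are positive, bounded and
continuous, and the initial density is positive. We prove that, among systems satisfying
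an explicit and generic separation condition, the law of the observed processes determines
the entire network of their ancestors. This includes the number of latent ancestors, all
arrows, and all mechanisms, up to relabeling each latent variable. One observed process is
enough, and the graph is arbitrary. For stable mechanisms with additive noise, the arrows
among the observed processes are identified without separation. For finite-state networks
in continuous time, with fixed bounds on in-degrees, alphabets, rates and the separation
margin, the graph up to any fixed depth can be learned from one trajectory whose length
does not depend on the number of latent variables.
\end{abstract}

\section{Introduction}

Which processes in a network drive which others is a basic question in neuroscience,
economics and control. It usually has to be answered from recordings of a small part of
the network. Granger causality \cite{Granger} and directed information \cite{Quinn} answer
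it when nothing relevant is hidden. Salehkaleybar, Etesami and Kiyavash \cite{SEK} showed
that latent processes can be allowed if they receive no noise and start from a fixed
state. A conditional mutual information then detects the 1-step influences among the
observed processes. They ended by asking whether the connections inside the latent part
can be recovered as well.

Latent noise is a real obstruction. Let $\eta,\omega_1,\omega_2$ be independent standard
Gaussian white noises, and consider
\begin{equation}\label{eq:intro}
\begin{aligned}
Z_1(t)&=\eta(t), & X_1(t)&=Z_1(t-1)+\omega_1(t),\\
Z_2(t)&=Z_1(t-1), & X_2(t)&=Z_2(t-1)+\omega_2(t).
\end{aligned}
\end{equation}
Here $X_1$ has no influence on $X_2$. Yet $(X_1,X_2)$ has the same stationary law as in
the system $X_1(t)=\sqrt2\,\omega_1(t)$, $X_2(t)=X_1(t-1)/2+\sqrt{3/2}\,\omega_2(t)$.
No criterion can tell the two systems apart.

Earlier work gets around this by restricting the functions or the graph. In linear
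autoregressions, the observed arrows are identifiable under sparsity and incoherence
\cite{Jalali}, or under non-Gaussianity and genericity \cite{Geiger}. Latent structure has
been recovered for polytrees \cite{Etesami}, and for linear systems with an acyclic latent
part under conditions on the noise levels and the latent paths \cite{SEKZ}. In general,
different linear networks can produce the same output \cite{Gill}. The nonlinear network
identification results of \cite{Vizuete} take the graph as known. Methods based on
independence relations allow cycles and latent noise, but return an equivalence class of
graphs on the observed nodes \cite{Mogensen,Kempf}.

Another line of work treats the latent part as a single hidden state. Generic finite
hidden Markov models are identifiable \cite{AMR}, and continuous hidden states are
identifiable under completeness assumptions \cite{HuShum}. A deterministic function of a
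finite Markov chain generally determines the chain at best up to a similarity
transformation \cite{Kienker}. These results do not resolve the hidden state into
variables and arrows.

In this paper, we allow latent noise and recover the latent subgraph, with no restriction
on its topology and no parametric form for the mechanisms. We depart from the model of
\cite{SEK} in its timing: at most one variable changes at each step. This property defines
composable Markov processes \cite{Schweder} and continuous time Bayesian networks
\cite{Nodelman}, and it holds whenever the nodes are updated by independent Poisson
clocks. Under the positivity and continuity assumptions of Section~\ref{sec:def}, we prove
three results.
\begin{itemize}
\item Among \emph{separating} systems, the observed law determines all ancestors of the
observed nodes, with their graph and mechanisms, up to relabeling
(Theorem~\ref{th:main}). A single observed node suffices, and no bound on the number of
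latent nodes has to be known. Separation is generic on every directed graph, both for
finite alphabets and for stable, locally Lipschitz additive noise models
(Proposition~\ref{pr:generic}).
\item If the observed nodes have stable additive noise mechanisms, then the arrows among
them and the effects of randomized interventions on them are identified without separation
(Theorem~\ref{th:obs}). This includes linear Gaussian systems.
\item For finite-state networks in continuous time, with fixed bounds on in-degrees,
alphabets, rates and the separation margin, the graph up to a fixed depth is learnable
from one trajectory. Its length depends on neither the number of latent nodes nor the
mixing time (Theorem~\ref{th:finite}). The constant obtained is not explicit.
\end{itemize}

The proof inserts short loops into an observed path. Nothing else moves while a node runs
through a loop, so the insertion multiplies the likelihood by a conditional moment of a
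function of that node's parents. These moments give the joint law of the node and its
parents. The parents can then be treated as observed, and the argument repeats.

Several ingredients have precedents. Blocks between returns to a state are the tool behind
de Finetti's theorem for Markov chains \cite{DF}. For a binary observation of a finite
chain, our first step is closely related to the canonical form of Bruno, Yang and Pearson
\cite{BYP}. Short patterns of updates are used to learn fully observed Ising models from
their dynamics \cite{BGS,GMM}. Lemma~\ref{le:grid} is a measurable version of the unique
factorization of Cartesian products of complete graphs \cite{Sabidussi}, and changes in
few coordinates have been used to disentangle a smooth invertible observation map
\cite{Locatello}. To our knowledge, the identification of an arbitrary latent graph by
iterating these steps is new.

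Section~\ref{sec:def} sets up the model. Section~\ref{sec:main} proves the main theorem and
then treats additive noise, linear systems and continuous time. Section~\ref{sec:ex} gives
applications and counterexamples, and Section~\ref{sec:con} concludes.

\section{Problem Definition}\label{sec:def}

We first fix notation and describe the dynamics. We then define the causal graph and the
separation condition.

\subsection{Notations}

The nodes are $1,\dots,n+m$. Node $k$ takes values in a set $E_k$ with a reference measure
$\mu_k$. This is either a finite set of at least two points with counting measure, or
$\mathbb R$ with Lebesgue measure. For a set $S$ of nodes, $E_S$ and $\mu_S$ denote the
products, and $v_S$ is the restriction of a configuration $v$. We write $v_{-k}$ for $v$
without its $k$-th entry, and $v^{k\to b}$ for $v$ with that entry replaced by $b$.
``Almost every'' refers to these measures.

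A \emph{relabeling} from one such space to another is a Borel bijection between Borel
subsets of full measure that preserves null sets in both directions. For finite sets it is
simply a bijection. Primes denote the objects of a second system.

\subsection{System model}

The state is a time-homogeneous Markov chain $\vec V(t)=(\vec X(t),\vec Z(t))$, $t\ge0$.
Its first $n\geq1$ coordinates $\vec X$ are observed, and the other $m$ are latent. From
the state $v$, the chain
\begin{equation}\label{eq:model}
\text{moves to } v^{k\to b},\ b\ne v_k,\quad
\text{with probability } q_k(v_k,b\mid v_{-k})\,\mu_k(db),
\end{equation}
and it stays at $v$ with the remaining probability. We call $q_k$ the \emph{mechanism} of
node $k$. Every system in this paper satisfies the following assumptions.
\begin{itemize}
\item[(A1)] Each $q_k(a,b\mid u)$ is positive, bounded and jointly continuous on
$\{a\neq b\}$. The probability $\lambda_k(v)$ that node $k$ moves is continuous in $v$,
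and $\sum_k\lambda_k\le1$.
\item[(A2)] The initial state has a positive density $\rho$.
\end{itemize}
Stationarity is not assumed. The number $m$ and the latent spaces $E_k$ are unknown.

A real-valued node is \emph{additive} if it is selected with a constant probability $p_k$
and is then updated by
\begin{equation}\label{eq:add}
V_k(t)=F_k(\vec V(t-1))+\omega_k(t).
\end{equation}
Here $F_k$ is continuous, and the independent noise has a positive, bounded, continuous
density $f_k$ with mean zero. Writing the node's own value first, we have
$q_k(a,b\mid u)=p_kf_k(b-F_k(a,u))$. The node is \emph{stable} if
$\limsup_{|a|\to\infty}|F_k(a,u)|/|a|<1$ for each $u$. Equation \eqref{eq:add} is the
update rule of \cite{SEK}, now allowed at the latent nodes too.

\subsection{Causal Structural Graph}

\begin{definition}
For $j\ne k$, there is an arrow $j\to k$ if $q_k(a,b\mid v_{-k})$ depends on $v_j$. In
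this case $j$ is a parent of $k$. Let $S_0=\{1,\dots,n\}$, and let $S_{r+1}$ consist of
$S_r$ and all parents of its nodes. The set of ancestors is $S_\infty=\bigcup_rS_r$.
\end{definition}

For an additive node, $j\to k$ means that $F_k$ depends on $v_j$, which is the 1-step
functional dependency of \cite{SEK}. Cycles are allowed. The process $V_{S_\infty}$ is
itself a Markov chain, and nodes outside $S_\infty$ can be deleted without changing the
observed law. Hence the network on $S_\infty$ is the most that can be recovered.

Call two positive kernels $q,\tilde q$ on $\{(a,b):a\ne b\}$ \emph{equivalent} if
$\tilde q(a,b)=q(a,b)h(b)/h(a)$ for some positive function $h$. For distinct $a,b,c$, the
\emph{loop weights} of $q$ based at $a$ are
\[
w(a,b)=q(a,b)q(b,a),\qquad w(a,b,c)=q(a,b)q(b,c)q(c,a).
\]
We write $w_k(\cdot\mid u)$ for the loop weights of $q_k(\cdot,\cdot\mid u)$.

\begin{remark}\label{re:loops}
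Equivalent kernels have the same loop weights. Conversely, suppose the weights based at one
point $a$ agree. Put $h(a)=1$ and $h(b)=\tilde q(a,b)/q(a,b)$. Loops of length two give
$\tilde q(b,a)=q(b,a)/h(b)$, and loops of length three then give
$\tilde q(b,c)=q(b,c)h(c)/h(b)$. So the kernels are equivalent.
\end{remark}

\begin{definition}\label{de:sep}
A system is separating if the following holds for every $r\ge0$. Whenever $v$ and
$\tilde v$ agree on $S_r$, and $q_k(\cdot,\cdot\mid v_{-k})$ is equivalent to
$q_k(\cdot,\cdot\mid\tilde v_{-k})$ for all $k\in S_r$, the configurations $v$ and
$\tilde v$ agree on $S_{r+1}$.
\end{definition}

It suffices that, at each node, different values of the parents give inequivalent kernels.
Separation plays the role that faithfulness plays in constraint-based causal discovery.

\begin{example}\label{ex:glauber}
In Glauber dynamics, spin $k$ is selected with probability $p_k$ and is set to $\pm1$ with
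probability $e^{\pm H_k}/(2\cosh H_k)$, where $H_k=b_k+\sum_jJ_{kj}v_j$ and $j$ ranges
over the parents of $k$. Its loop weight is $p_k^2/(4\cosh^2H_k)$. The system is
separating if each $|H_k|$ is an injective function of the parents. On any graph, this
holds for all fields and couplings outside finitely many hyperplanes.
\end{example}

\section{Main Result}\label{sec:main}

A \emph{matching} between node sets $S$ and $S'$ of two systems consists of a bijection
$\sigma:S\to S'$ and relabelings $\phi_k:E_k\to E'_{\sigma(k)}$ such that the processes
$(\phi_k(V_k))_{k\in S}$ and $(V'_{\sigma(k)})_{k\in S}$ have the same law. We write
$\phi$ for the coordinatewise map. Let $g_k$ be a positive finite density of the measure
$B\mapsto\mu'_{\sigma(k)}(\phi_k(B))$ with respect to $\mu_k$. For a finite node, $g_k=1$.

\begin{theorem}\label{th:main}
Consider two separating systems of the form \eqref{eq:model} that satisfy (A1) and (A2),
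possibly with different numbers and types of latent nodes. Suppose their observed
processes have the same law. Then there is a matching between $S_\infty$ and $S'_\infty$
that is the identity on the observed nodes. The map $\sigma$ is an isomorphism of the
causal graphs on these sets, and for every $k\in S_\infty$,
\begin{equation}\label{eq:mech}
q_k(a,b\mid u)=q'_{\sigma(k)}\big(\phi_k(a),\phi_k(b)\mid\phi(u)\big)\,g_k(b)
\quad\text{almost everywhere.}
\end{equation}
\end{theorem}

We extend a matching by one layer at a time. Lemma~\ref{le:loop} reveals the parents of
the matched nodes as one joint variable, and Lemma~\ref{le:grid} splits that variable into
nodes.

Fix a matching between $S$ and $S'$. Let $N_k\subseteq E_k$ be the domain of $\phi_k$, and
put $\iota_k(b)=(b,\phi_k(b),g_k(b))$. After removing a null set from $N_k$, we may assume
that
\begin{equation}\label{eq:supp}
\mu_k(\iota_k^{-1}(U))>0
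\quad\text{for every $b\in N_k$ and every neighborhood $U$ of $\iota_k(b)$.}
\end{equation}
Indeed, a measure on a separable metric space is carried by its support. Choose a
countable set $D_k\subseteq N_k$ such that $D_k$ is dense in $E_k$ and $\phi_k(D_k)$ is
dense in $E'_{\sigma(k)}$. For $v$ with $v_k\in N_k$ for all $k\in S$, define
\[
\Theta(v)=\Big(v_S,\ \big(w_k(v_k,b\mid v_{-k}),\
w_k(v_k,b,c\mid v_{-k})\big)_{k\in S,\ b,c\in D_k}\Big).
\]
An entry is set to zero when its points are not distinct. Define $\Theta'(v')$ in the same
way, with $\phi^{-1}(v'_{S'})$ in place of $v_S$, and with the loop weights of the kernels
\[
(a,b)\mapsto q'_{\sigma(k)}\big(\phi_k(a),\phi_k(b)\mid v'_{-\sigma(k)}\big)\,g_k(b).
\]

\begin{lemma}\label{le:loop}
For any matching between two systems, separating or not, the processes $\Theta(\vec V(t))$
and $\Theta'(\vec V'(t))$ have the same law.
\end{lemma}

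\begin{proof}
A path $x=(x_0,\dots,x_T)$ of $V_S$ is specified by $x_0$, by a schedule, and by the new
values $b_t$ taken at the moves. The schedule says, for each step $t$, which node
$k_t\in S$ moves, if any. For a fixed schedule we use the reference measure
$\mu_S(dx_0)\prod_t\mu_{k_t}(db_t)$, where the product is over the moves.

Write $z$ for the coordinates outside $S$. The joint law of $x$ and $(z_0,\dots,z_T)$ is
the reference measure times
\[
M_x(dz_0,\dots,dz_T)=\rho(x_0,z_0)\,\mu_{S^c}(dz_0)\prod_{t=1}^TR_t(z_{t-1},dz_t).
\]
If no node of $S$ moves at step $t$, then $R_t(z,B)$ is the probability of going from
$(x_{t-1},z)$ into $\{x_{t-1}\}\times B$. If $k\in S$ moves, then nothing else does, so
\begin{equation}\label{eq:frozen}
R_t(z,\cdot)=q_k(x_{t-1,k},b_t\mid x_{t-1,-k},z)\,\delta_z .
\end{equation}
The total mass $p(x)$ of $M_x$ is the density of the path $x$, and $M_x/p(x)$ is the
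conditional law of the other coordinates.

Let $k\in S$ and $a=x_{t,k}$. Insert into $x$, at time $t$, two extra steps in which node
$k$ goes $a\to b\to a$, or three in which it goes $a\to b\to c\to a$. By
\eqref{eq:frozen}, the full state after these steps equals the full state before them. The
insertion therefore multiplies the integrand by the corresponding loop weight at
$(x_t,z_t)$ and leaves all other factors unchanged. If $x^+$ is obtained by inserting
finitely many loops $\gamma_i$, at nodes $j_i$ and times $t_i$, with repetitions allowed,
then
\begin{equation}\label{eq:ratio}
\frac{p(x^+)}{p(x)}
=\mathbb E\Big\{\prod_i w_{j_i}\big(\gamma_i\mid V_{-j_i}(t_i)\big)\ \Big|\
(V_S(0),\dots,V_S(T))=x\Big\}.
\end{equation}

The matching gives, for almost every path,
\begin{equation}\label{eq:dens}
p(x)=p'(\phi(x))\prod_{k\in S}g_k(x_{0,k})\prod_tg_{k_t}(b_t).
\end{equation}
For real-valued nodes, paths containing loops form a null set, so we must extend
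\eqref{eq:dens} to them. Fix a schedule and a point $x_0$ at which $\rho(x_0,\cdot)$ is
integrable. By (A1) and Scheff\'e's lemma, each measure $R_t(z,\cdot)$ is continuous in
total variation as a function of the new values. Its mass is uniformly bounded. Dominated
convergence, applied from the last step backwards, shows that $p$ is continuous in $(b_t)$.
The same holds for $p'$. Both sides of \eqref{eq:dens} are thus continuous functions of
$(\iota_{k_t}(b_t))_t$. The requirement that each move changes a value is an open
condition, and there are countably many schedules. By Fubini's theorem and
\eqref{eq:supp}, for almost every $x_0$, equation \eqref{eq:dens} holds for \emph{all}
paths from $x_0$ with values in the sets $N_k$.

Apply \eqref{eq:dens} to $x$ and to $x^+$, and use \eqref{eq:ratio} in both systems. The
extra factors $g_k$ are exactly those in the definition of $\Theta'$. Hence, conditionally
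on almost every path $x$, the entries of $(\Theta(\vec V(t)))_{t\le T}$ and of
$(\Theta'(\vec V'(t)))_{t\le T}$ have the same mixed moments. Given $x$, each entry is
bounded, so these moments determine the joint conditional law. Integrating over $x$ proves
the lemma.
\end{proof}

Call two configurations \emph{adjacent} if they differ in exactly one coordinate.

\begin{lemma}\label{le:grid}
Let $\Psi:E_A\to E'_{A'}$ be a relabeling. Suppose that, for each $k\in A$ and almost
every $(v,b)$, the points $\Psi(v)$ and $\Psi(v^{k\to b})$ are equal or adjacent. Suppose
the same of $\Psi^{-1}$. Then there are a bijection $\sigma:A\to A'$ and relabelings
$\phi_k$ such that $\Psi(v)_{\sigma(k)}=\phi_k(v_k)$ almost everywhere.
\end{lemma}

\begin{proof}
Replace each reference measure by an equivalent probability measure. None of these is a
point mass. A \emph{line in direction $k$} is a set $\{v^{k\to b}:b\in E_k\}$. Two distinct
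lines share at most one point.

By Fubini's theorem, almost every line $\ell$ contains two distinct points with adjacent
images, each of which is equal or adjacent to the image of almost every point of $\ell$. A
point that is equal or adjacent to each of two adjacent points lies on the line through
them. So there is a line $\Lambda(\ell)$ containing the image of almost every point of
$\ell$. It is unique because $\Psi$ is injective. Its direction depends measurably on
$\ell$, since it is the coordinate outside which the images of almost all pairs agree.
Define $\Lambda'$ from $\Psi^{-1}$ in the same way.

Almost every $v'$ has the property that, for each line $\ell'$ through $v'$, the line
$\Lambda'(\ell')$ is defined and contains $\Psi^{-1}(v')$. Since $\Psi$ preserves null
sets, $\Psi(v)$ has this property for almost every $v$. Consequently, for almost every
$\ell$, almost every point of $\ell$ lies on $\Lambda'(\Lambda(\ell))$. This forces
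$\Lambda'(\Lambda(\ell))=\ell$. For almost every $v$, then, $\Lambda$ sends the lines
through $v$ to distinct lines through $\Psi(v)$. It induces an injection
$\sigma_v:A\to A'$ of directions. By symmetry $|A|=|A'|$, so $\sigma_v$ is a bijection.

Next let $j\ne k$, and take almost any rectangle with distinct corners
\[
v,\qquad u=v^{j\to a},\qquad \tilde v=v^{k\to b},\qquad \tilde u=u^{k\to b}.
\]
The points $\Psi(u)$ and $\Psi(\tilde v)$ differ from $\Psi(v)$ in the distinct
coordinates $\sigma_v(j)$ and $\sigma_v(k)$. They have exactly two common neighbors:
$\Psi(v)$ and the fourth corner of the rectangle that these three points span. The point
$\Psi(\tilde u)$ is a common neighbor different from $\Psi(v)$, so it is that fourth
corner. Thus $\sigma_u(k)=\sigma_v(k)$.

This shows that $\sigma_v(k)$ is almost surely unchanged when any coordinate $j\ne k$ is
resampled. By definition it does not depend on $v_k$. Resampling the coordinates one after
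another shows that it is almost everywhere a constant $\sigma(k)$.

Now $\Psi(v)_{\sigma(k)}$ is almost surely unchanged when any coordinate other than $k$ is
resampled. So it equals a Borel function $\phi_k(v_k)$ almost everywhere. The same argument
applies to $\Psi^{-1}$, whose direction map is $\sigma^{-1}$, and gives an almost
everywhere inverse of $\phi_k$. Taking marginals shows that $\phi_k$ preserves null sets in
both directions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The identity is a matching between $S_0$ and $S_0'$. Suppose $S=S_r$ and $S'=S'_r$ are
matched, and put $A=S_{r+1}$ and $A'=S'_{r+1}$.

The map $\Theta$ depends only on $v_A$. If $\Theta(v)=\Theta(\tilde v)$, then
$v_S=\tilde v_S$, and by continuity all loop weights based at $v_k$ agree for every
$k\in S$. Remark~\ref{re:loops} and separation give $v_A=\tilde v_A$. Thus $\Theta$ is an
injective Borel function on a subset of $E_A$ of full measure. The same holds for
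$\Theta'$, because the sets $\phi_k(D_k)$ are dense and the factors $g_k$ are positive and
do not involve the coordinates outside $S'$.

An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse
\cite[Corollary 15.2]{Kechris}. By Lemma~\ref{le:loop} at time $0$, the map
$\Psi=(\Theta')^{-1}\circ\Theta$ is defined almost surely and carries the law of $V_A(0)$
to that of $V'_{A'}(0)$. By (A2) it is a relabeling. Each $\vec V(t)$ has a density, so
Lemma~\ref{le:loop} also shows that the processes $\Psi(V_A(t))$ and $V'_{A'}(t)$ have the
same law.

In particular, $\Psi(V_A(0))$ and $\Psi(V_A(1))$ are almost surely equal or adjacent. By
(A1) and (A2), the pair $(V_A(0),V_A(1))$ has a positive density on the pairs
$(v,v^{k\to b})$ with $b\ne v_k$, for every $k\in A$. So $\Psi$ satisfies the hypothesis
of Lemma~\ref{le:grid}, and by symmetry so does $\Psi^{-1}$. That lemma provides a matching
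between $A$ and $A'$. It extends the previous one, since the $S'$-part of $\Psi(v)$ is
$\phi(v_S)$ by construction. Induction gives a matching between $S_\infty$ and $S'_\infty$.

For $k\in S_r$, all parents of $k$ lie in $S_{r+1}$. Hence $q_k$ is the conditional density
of a move of $k$ at the first step, given $V_{S_{r+1}}(0)$. The matching of $S_{r+1}$
therefore yields \eqref{eq:mech}. A continuous function that agrees almost everywhere with
a function not involving some coordinate does not depend on that coordinate. So
\eqref{eq:mech} shows that $j\to k$ if and only if $\sigma(j)\to\sigma(k)$.
\end{proof}

\subsection{The Additive Noise Model}

For stable additive nodes, equivalence of kernels reduces to equality.

\begin{lemma}\label{le:stable}
Let $K(a,b)=f(b-F(a))$ and $\tilde K(a,b)=\tilde f(b-\tilde F(a))$ be the update densities
of two stable additive nodes, with the other coordinates fixed. If $K$ and $\tilde K$ are
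equivalent, then $F=\tilde F$ and $f=\tilde f$.
\end{lemma}

\begin{proof}
Write $\tilde K(a,b)=K(a,b)h(b)/h(a)$. Fixing $a$ shows that $h$ is measurable, and
integrating over $b$ gives $Kh=h$. Stability gives $|F(a)|\le\theta|a|+C$ with $\theta<1$.
So the Feller chain with kernel $K$ has bounded first moments, and by the
Krylov--Bogolyubov argument it has an invariant probability $\nu$.

Put $\psi=h/(1+h)$. Since $K$ is positive, Jensen's inequality gives $K\psi<\psi$
everywhere unless $h$ is constant almost everywhere. As $\nu(K\psi)=\nu(\psi)$, the
function $h$ is constant almost everywhere. Hence $K=\tilde K$ by continuity. Taking means
gives $F=\tilde F$, and then $f=\tilde f$.
\end{proof}

A system of stable additive nodes is therefore separating whenever different values $u$ of
the parents give different curves $a\mapsto F_k(a,u)$. For instance,
$F_k(a,u)=u_1\cos a+u_2\sin a$ separates two real parents.

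\begin{proposition}\label{pr:generic}
Fix a directed graph, and let each mechanism depend only on its node and on the parents
prescribed by that graph. In each of the following cases, the system is separating and has
exactly the prescribed graph.
\begin{itemize}
\item[(a)] All nodes are finite, and the mechanisms lie outside a proper algebraic subset
of the parameter space.
\item[(b)] All nodes are additive and stable, and a node with $d$ parents has the function
\[
F_k(a,u)+\sum_{i=1}^{2d+1}\sum_{j=1}^dc_{ij}\,\chi_i(a)\tanh u_j .
\]
Here $F_k$ is any locally Lipschitz function, the $\chi_i$ are continuous and compactly
supported with $\chi_i(i')=\mathbf 1\{i=i'\}$ for $1\le i,i'\le2d+1$, and $c$ lies outside
a Lebesgue null set depending on $F_k$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), fix $a\ne b$. For each pair $u\ne\tilde u$ of parent values,
$w_k(a,b\mid u)=w_k(a,b\mid\tilde u)$ is a nontrivial polynomial equation.

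For (b) we use the usual dimension count for embeddings \cite{SYC}. Suppose the curves of
$u$ and $\tilde u$ agree, where $u_j\ne\tilde u_j$. Evaluating at $a=1,\dots,2d+1$
expresses the $j$-th column of $c$ as a locally Lipschitz function of $u$, $\tilde u$ and
the other columns. These are $2d+(2d+1)(d-1)=(2d+1)d-1$ variables, one fewer than the
number of entries of $c$. The exceptional matrices thus form a null set.
\end{proof}

With Gaussian noise, only the names, units and origins of the latent variables remain
undetermined.

\begin{corollary}\label{co:gauss}
In Theorem~\ref{th:main}, suppose all nodes of both systems are additive, with Gaussian
noise and nonconstant $F_k$. Then every $\phi_k$ can be taken affine,
$p_k=p'_{\sigma(k)}$, and $F'_{\sigma(k)}\circ\phi=\phi_k\circ F_k$ everywhere.
\end{corollary}

\begin{proof}
By \eqref{eq:mech}, $p_k=p'_{\sigma(k)}$. Moreover, for almost every $v$, the map $\phi_k$
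carries the law of $F_k(v)+\omega_k$ to that of $F'_{\sigma(k)}(\phi(v))+\omega'_{\sigma(k)}$.
Choose two such $v$ with different values of $F_k$. A relabeling preserves log-likelihood
ratios. Hence a nonconstant affine function of $b$ equals an affine function of
$\phi_k(b)$ almost everywhere, and $\phi_k$ is affine. The last identity follows by taking
means and using continuity.
\end{proof}

The next result is the counterpart, with noisy latent nodes, of the main theorem of
\cite{SEK}.

\begin{theorem}\label{th:obs}
Consider two systems of the form \eqref{eq:model} that satisfy (A1) and (A2) and have the
same observed law. Suppose their observed nodes are additive and stable. Neither system
needs to be separating. Then $p_i=p_i'$ and $f_i=f_i'$ for $i\le n$, and the systems can be
coupled so that almost surely
\begin{equation}\label{eq:couple}
\vec X(t)=\vec X'(t),\qquad F_i(\cdot,V_{-i}(t))=F_i'(\cdot,V'_{-i}(t))
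\qquad(i\le n,\ t\ge0).
\end{equation}
They have the same arrows among the observed nodes. They also have the same observed law
after an intervention that makes an observed node, when selected, draw its new value from a
prescribed density $\hat f(\cdot\mid\vec X(t-1))$.
\end{theorem}

\begin{proof}
The number $p_i$ is the probability that $X_i$ changes in a step, so $p_i=p_i'$. Apply
Lemma~\ref{le:loop} to the identity matching of $S_0$. Sample the common process $\Theta$,
and then sample each system from its conditional law given that process. In this coupling
$\vec X=\vec X'$. By continuity and Remark~\ref{re:loops}, the two kernels of node $i$ are
equivalent at every time. Lemma~\ref{le:stable} gives $f_i=f_i'$ and \eqref{eq:couple}.

By positivity and continuity, $j\to i$ holds exactly when, with positive probability, both
$X_j$ and the curve $F_i(\cdot,V_{-i})$ change at the first step. This is the same event in
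the two coupled systems.

Finally, up to time $T$, the likelihood ratio of the system intervened at node $j$ to the
original system is
\[
\prod_{t\le T:\ X_j(t)\ne X_j(t-1)}
\frac{\hat f(X_j(t)\mid\vec X(t-1))}{f_j\big(X_j(t)-F_j(\vec V(t-1))\big)} .
\]
By \eqref{eq:couple}, it is the same random variable in both systems.
\end{proof}

\subsection{The Linear Model}

Let all nodes be additive, with $F_k(v)=\sum_jA(k,j)v_j$ and $|A(k,k)|<1$. Write $A_{11}$
for the block of $A$ on the observed nodes. By Lemma~\ref{le:stable}, such a system is
separating exactly when
\begin{equation}\label{eq:rank}
\text{for every $r$, the submatrix $A(S_r,\,S_{r+1}\setminus S_r)$ has full column rank.}
\end{equation}
Unlike in the nonlinear case, this restricts the graph: no layer can be larger than the
preceding one.

\begin{corollary}\label{co:lin}
Two such asynchronous linear systems with the same observed law have the same block
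$A_{11}$. Suppose also that both have Gaussian noise, have no zero row, and satisfy
\eqref{eq:rank}. Then their matrices on the ancestors agree after permuting and rescaling
the latent coordinates.
\end{corollary}

\begin{proof}
In \eqref{eq:couple}, the curve of node $i$ has slope $A(i,i)$. When $X_j$ moves, $j\ne i$,
this curve shifts by $A(i,j)$ times the change in $X_j$. This proves the first claim. The
second is the linear part of the identity in Corollary~\ref{co:gauss}.
\end{proof}

\subsection{Continuous Time and Finite Samples}

In a continuous-time system, $q_k$ is a jump rate. We keep (A1) and (A2), with
$\sum_k\lambda_k\le\lambda$ for some finite $\lambda$. Such a process is the discrete
system with mechanisms $q_k/\lambda$, run at the times of a Poisson process of rate
$\lambda$. Let $\tilde X$ be the observed part of that discrete system. For Borel sets
$B_0,\dots,B_L$,
\begin{equation}\label{eq:poisson}
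\mathbb P\{\vec X(t_1+\dots+t_j)\in B_j,\ 0\le j\le L\}
=\sum_{\alpha\in\mathbb Z_{\ge0}^L}c(\alpha)
\prod_{j=1}^Le^{-\lambda t_j}\frac{(\lambda t_j)^{\alpha_j}}{\alpha_j!},
\end{equation}
where $c(\alpha)=\mathbb P\{\tilde X(\alpha_1+\dots+\alpha_j)\in B_j,\ 0\le j\le L\}$.

The individual updates need not be recorded. A regularly sampled time series suffices,
although any number of nodes may change between two samples.

\begin{corollary}\label{co:sample}
Theorems~\ref{th:main} and~\ref{th:obs} hold for continuous-time systems. If both total
rates are at most $\lambda$ and $0<\lambda\Delta<\pi$, it is enough that the sampled
processes $(\vec X(j\Delta))_{j\ge0}$ have the same law.
\end{corollary}

\begin{proof}
Carlson's theorem \cite[Chapter 9]{Boas} states that an entire function of exponential
type is zero if it vanishes on the nonnegative integers and is $O(e^{c|y|})$ at $iy$ for
some $c<\pi$. The right side of \eqref{eq:poisson} is entire and is bounded in modulus by
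$\prod_je^{\lambda(|t_j|-\operatorname{Re}t_j)}$. Apply Carlson's theorem to the difference
between the two systems, in the variables $t_j/\Delta$ one at a time. All coefficients
$c(\alpha)$ agree, so the two discrete systems have the same observed law. Dividing the
mechanisms by $\lambda$ affects neither the graph nor separation, so the theorems apply.
Running both chains with a common Poisson process transfers the conclusions.
\end{proof}

The reconstruction is local, and this gives a finite-sample guarantee. Fix $n,d,s,r\ge1$,
$\delta\in(0,1)$ and the observed alphabets. Let $\mathcal C$ be the class of
continuous-time systems, with any finite number of latent nodes, in which
\begin{itemize}
\item every node has at most $s$ values and at most $d$ parents;
\item all rates $q_k(a,b\mid u)$ lie in $[\delta,1]$;
\item at every node, any two distinct values of the parents differ by at least $\delta$ in
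some loop weight.
\end{itemize}
The \emph{depth-$r$ graph} consists of the nodes $S_r$ and all arrows into $S_{r-1}$, up
to renaming latent nodes.

\begin{theorem}\label{th:finite}
There are an integer $J=J(n,d,s,r,\delta)$ and an estimator with the following property.
For every system in $\mathcal C$ and every initial state, the estimator recovers the
depth-$r$ graph from one observed trajectory on $[0,T]$, with probability at least
$1-2J\exp(-\lfloor T/2\rfloor/(2J^2))$.
\end{theorem}

\begin{proof}
\emph{Step 1: a finite horizon suffices.} Consider Lemma~\ref{le:loop} for two discrete
separating systems with at most $s$ values and $d$ parents per node. Given the path $x$,
the vector of loop weights of one node at one time takes at most $2s^d$ values in the two
systems together. The indicator of each value is a polynomial of degree less than $2s^d$ in
those weights. Each loop adds at most three steps. So the conclusion of the lemma up to
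time $t$ needs the matching only up to time $t+6s^d|S|(t+1)$.

The construction of $\Psi$, its factorization and \eqref{eq:mech} use only times $0$ and
$1$. Also $|S_j|\le n(d+1)^j$. Hence there is $L=L(n,d,s,r)\ge r$ such that equality of
the observed laws up to step $L$ implies equality of the depth-$r$ graphs.

\emph{Step 2: truncation.} Given a system in $\mathcal C$, delete the nodes outside $S_L$.
Give the nodes of $S_L\setminus S_{L-1}$ no parents and all rates equal to $1$. The
truncated system lies in $\mathcal C$ and has the same depth-$r$ graph.

Start both systems from the same configuration on $S_L$. Drive each node in both by the
same Poisson clock of rate $s$ and the same uniform random variables. A node of $S_{L-1}$
can first disagree only when its clock rings after one of its parents has come to disagree.
So a disagreement at an observed node by time $h$ requires a directed path of $L+1$
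distinct nodes, ending in $S_0$, whose clocks all ring in $[0,h]$. This has probability at
most
\begin{equation}\label{eq:trunc}
nd^L(sh)^{L+1}.
\end{equation}

\emph{Step 3: a uniform gap.} Put $\beta=(\delta e^{-2s})^{n(d+1)^L}$. Call a law
\emph{spread} if it gives every configuration of $S_L$ probability at least $\beta$. From
any state, the law after one time unit is spread. To see this, generate each node by one
reset clock of rate $\delta$ for each of its values, and a clock of rate $s$ for the
remaining rates. With probability at least $\delta e^{-2s}$, its only ring is a reset to a
prescribed value. These events are independent across nodes.

List as $G_1,G_2,\dots$ the events that prescribe $\vec X$ at finitely many rational times
in $[0,1]$. We claim that, for some $J$, any two systems in $\mathcal C$ with spread initial
laws have the same depth-$r$ graph if their probabilities of $G_1,\dots,G_J$ differ by at
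most $1/J$.

Otherwise take a counterexample for each $J$. Along a subsequence, the two truncations have
fixed graphs and alphabets, and their rates and initial laws converge. The margin $\delta$
passes to the limit and prevents arrows from disappearing. So the two limits lie in
$\mathcal C$, satisfy (A2), and have different depth-$r$ graphs. By \eqref{eq:trunc}, their
probabilities in \eqref{eq:poisson} differ by $O((t_1+\dots+t_L)^{L+1})$. This holds for
small rational $t_j\geq0$, and by continuity for small real ones. Use a common $\lambda$,
multiply by $e^{\lambda\sum t_j}$, and compare Taylor coefficients. The numbers $c(\alpha)$
agree whenever $\sum_j\alpha_j\le L$. Taking $\alpha=(1,\dots,1)$ contradicts Step 1.

\emph{Step 4: estimation.} Let $M=\lfloor T/2\rfloor$. Compute the empirical frequencies
of $G_1,\dots,G_J$ over the windows $[2j+1,2j+2]$, $0\le j<M$. Let $\rho_j$ be the
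conditional law of $\vec V(2j+1)$ given the full history up to time $2j$. Each $\rho_j$ is
spread, and so is their average $\bar\rho$. By the Azuma--Hoeffding inequality, with the
probability stated in the theorem, all $J$ frequencies are within $1/(2J)$ of their
probabilities in the true system started from $\bar\rho$.

The estimator chooses any system in $\mathcal C$ and any spread initial law that fit the
frequencies within $1/(2J)$, and outputs the depth-$r$ graph of that system. On the event
above such a choice exists, and by Step 3 its graph is correct.
\end{proof}

\section{Illustrative Results}\label{sec:ex}

We apply the results analytically to asynchronous versions of the two systems simulated in
\cite{SEK}. We then show that neither separation nor asynchrony can simply be dropped.

In the weighted consensus protocol, a selected node performs the update
\[
V_k(t)=W_{kk}V_k(t-1)+\sum_{j\ne k}W_{kj}\big(V_j(t-1)-V_k(t-1)\big)+\omega_k(t).
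\]
Let every node, hidden or not, have Gaussian noise, and assume
$|W_{kk}-\sum_{j\ne k}W_{kj}|<1$. Corollary~\ref{co:lin} identifies all weights between
observed nodes, on any graph. Now take a rectangular grid with nonzero weights between
neighbors, and observe only its first row. The layers are the rows, and the nonzero part of
each submatrix in \eqref{eq:rank} is an invertible diagonal matrix. So, among systems
satisfying the hypotheses of that corollary, the first row determines the number of rows,
the grid topology, and the whole coefficient matrix up to the units of the hidden nodes.

The nonlinear system of \cite{SEK} has
\[
F_1=0.2x_1+0.4\sqrt{|z|},\qquad F_2=0.5x_1^2+0.9z,\qquad F_3=0.9x_1^3+0.4z,
\]
where $z=v_3$ is latent. Update it asynchronously, with Gaussian noise at all three nodes.
Each node is stable and $F_2$ is injective in $z$, so the system is separating. Within the
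class of Corollary~\ref{co:gauss}, the observed law shows that there is exactly one latent
ancestor. It also gives that ancestor's cubic dependence on $x_1$, up to an affine change
of $z$.

Without separation, the latent graph is not determined. Take a stable additive latent node
$z$ with selection probability $p$ and function $F(z,u)$. Replace it by two nodes $z_1,z_2$
with the same noise density, selection probabilities $p/2$, and functions
$F(z_1+z_2,u)-z_2$ and $F(z_1+z_2,u)-z_1$. Let its children read $z_1+z_2$. Start with an
independent Gaussian $Z_2(0)$ and with $Z_1(0)=Z(0)-Z_2(0)$. The sum evolves exactly as
$Z$ did, so the observed law is unchanged. The new system is not separating.

For synchronous updates, \eqref{eq:intro} already shows that observed arrows can be
ambiguous. The latent graph can be ambiguous even under \eqref{eq:rank}. Let
$X_i(t)=Z_i(t-1)+\omega_i(t)$ and $Z_i(t)=Z_i(t-1)/(i+1)+\eta_i(t)$ for $i=1,2$, with
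standard Gaussian noises. Rotating $(Z_1,Z_2)$ by $45$ degrees preserves the noise law,
the observed law and \eqref{eq:rank}. It makes each latent node a parent of all the other
nodes.

\section{Conclusion}\label{sec:con}

For asynchronous systems with positive continuous mechanisms and a positive initial
density, latent noise does not prevent causal identification. Among separating systems, a
single observed process determines its whole ancestral network up to relabeling, which
answers the closing question of \cite{SEK} in this setting. Two questions remain. The
constant in Theorem~\ref{th:finite} comes from compactness and is presumably large, since
long runs of loops are rare, so its true growth with the depth is unknown. We also do not
know whether a generic synchronous nonlinear system with noisy latent nodes is the unique
sparsest explanation of its observed law.

\end{document}
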